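\documentclass[conference,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Guaranteed Confidence for Sequential Elimination:
A Short Proof by Conditioning on the Best Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof of the confidence guarantee of Azizi, Ross and Zhang
for the \emph{vector at a time} (VT) rule in Bayesian best arm
identification. Once everything about the best arm is given, its games
against the other arms are independent and equally likely to be won. The
guarantee then follows from Jensen's inequality, without the monotone
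coupling and the correlation inequality of the original proof. The chance of
winning one game is found by exchanging the observations of the two players.
The same exchange shows that the upper bound of Azizi, Ross and Zhang holds
for the probability of a correct choice itself. The argument also covers the
\emph{play the winner} (PW) rule, and gives sharper bounds for Normal arms.
\end{abstract}

\section{Introduction and Formulation}
Let $n\geq2$ arms have unknown means, drawn independently from a known prior
$F$. Given the means, all observations are independent, and they are either
Bernoulli or Normal with a known variance. A rule samples the arms, stops,
and names one of them. If $C$ is the event that it names the arm with the
largest mean, we want to certify that $\Prob(C)\geq\alpha$ for a prescribed
$\alpha$. Such a certificate is what one needs when planning, for example, a
comparison of treatments or of advertisements.

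The VT rule, which drops an arm as soon as it is $k$ successes behind, goes
back to \cite{bks}. For fixed means, a lower bound on its accuracy was
conjectured in \cite{lr} and proved in \cite{ll}. Azizi, Ross and Zhang
\cite{arz} treat the Bayesian problem by letting the best arm play a gambler's
ruin game against each other arm. Their main result
\cite[Proposition~1]{arz} bounds, on both sides, the probability of the event
$B\subset C$ that it wins all these games. The difficulty is that the games
are dependent. To handle this, they build all observations from an infinite
array of uniform variables, arranged so that the outcome of each game is a
monotone function of the array. They then invoke the theorem that increasing
functions of independent variables are associated, apply Jensen's inequality,
and quote the gambler's ruin formula.

Of these steps we need only Jensen's inequality. The games depend on one
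another only through the best arm, so we condition on its observations as
well as on its mean. The games become independent. Because the means of the
opponents are left random, the games also have one common winning
probability, and there is no correlation left to estimate.

The devices we use are classical. Conditioning on a shared variable to get a
product bound is due to Dunnett and Sobel \cite{ds}; see also \cite{tong}.
The closest use of it that we know is by Kim and Nelson \cite{kn}, who
condition on the observations of the best system in an elimination procedure
with fixed means, and then apply a correlation inequality. Exchanging two
arms is an instance of Wald's likelihood ratio argument \cite{wald}. It is
familiar in selection problems \cite{gir,bks}, in the ruin problem with equal
fortunes \cite{sam}, and in lower bounds on Bayesian sample complexity
\cite{jky,rp}. Our contribution is to show that these two devices suffice for
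the guarantees of \cite{arz}, and that they give somewhat more. None of the
results just cited is assumed.

Section~\ref{sec:vt} proves the main result, Proposition~\ref{prop:vt}, in
full. Everything after that proposition is an extension. In
Section~\ref{sec:upper} we show that its upper bound also applies to
$\Prob(C)$, a fact we have not seen stated before. Sections~\ref{sec:pw}
and~\ref{sec:normal} obtain the corresponding guarantees for the PW rule and
for Normal arms.

\section{VT Rule, Bernoulli Case}\label{sec:vt}
Let $F$ be any distribution on $(0,1)$ and let $k$ be a positive integer. The
rule is stated in Algorithm~\ref{alg:vt}, where the \emph{score} of an arm is
its number of successes so far.

\begin{algorithm}[ht]
\caption{VT with critical value $k$}\label{alg:vt}
\begin{algorithmic}
\WHILE{two or more arms remain}
\STATE Take one observation from every remaining arm.
\STATE Remove those whose score is at least $k$ below the highest score
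among them.
\ENDWHILE
\STATE Name the arm that is left.
\end{algorithmic}
\end{algorithm}

We label the arms as in \cite{arz}. Generate the means by applying $F^{-1}$
to $n$ independent uniform $(0,1)$ variables. The best arm, arm $0$, is the
one with the largest uniform; this also settles ties if $F$ has atoms. The
others are numbered $1,\dots,n-1$ at random. The largest uniform has
distribution function $u^n$, and given its value the others are independent
and uniform below it. Hence the means of arm $0$ and of arm $i\geq1$ are
\begin{equation}\label{eq:means}
F^{-1}(U^{1/n})\quad\text{and}\quad F^{-1}(U^{1/n}V_i),
\end{equation}
where $U,V_1,\dots,V_{n-1}$ are independent uniforms. The second best arm,
denoted $*$, is the one with the largest $V_i$.

Give every arm an infinite sequence of observations, its \emph{record}, of
which VT reads an initial part. The \emph{game} between two arms compares
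their records round by round, and is won by the first to lead the other by
$k$. Let $B_i$ be the event that arm $0$ beats arm $i$, let $B^*$ be the
event that it beats arm $*$, and let $B=B_1\cap\dots\cap B_{n-1}$.

Clearly $B\subset B^*$. Also $B\subset C$. Indeed, if VT removes arm $0$ for
trailing arm $i$, then both survived all earlier rounds, so neither had led
the other by $k$ before, and arm $0$ has lost their game. Thus on $B$ arm $0$
is never removed, and every other arm is gone by the end of its game.

\begin{lemma}\label{lem:cond}
$\Prob(B)\geq\Prob(B_1)^{n-1}$.
\end{lemma}
\begin{proof}
Condition on $U$ and on the whole record of arm $0$. By \eqref{eq:means}, the
other $n-1$ records are then independent and identically distributed, and
$B_i$ is decided by record $i$ in the same way for every $i$. So the $B_i$
are conditionally independent with a common conditional probability $Z$. By
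Jensen's inequality,
\[
\Prob(B)=\E{Z^{n-1}}\geq(\E{Z})^{n-1}=\Prob(B_1)^{n-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:game}
An arm with mean $x$ beats an arm with mean $y$ with probability
$1/(1+r^k)$, where $r=\frac{y(1-x)}{x(1-y)}$.
\end{lemma}
\begin{proof}
The game ends almost surely, since any $2k$ consecutive rounds in which only
the first arm succeeds will end it. A completed game with $t$ rounds and
final scores $a,b$ has probability
\[
x^a(1-x)^{t-a}\,y^b(1-y)^{t-b}.
\]
Exchanging the two records multiplies this by $r^{a-b}$, and maps the wins of
the first arm, for which $a-b=k$, bijectively onto its losses. Hence
$\Prob(\text{loss})=r^k\,\Prob(\text{win})$.
\end{proof}

We can now prove the main result of \cite{arz}.

\begin{prop}\label{prop:vt}
For independent uniform $(0,1)$ variables $U$ and $V$, put
$X=F^{-1}(U^{1/n})$ and
\begin{align*}
Y&=F^{-1}(U^{1/n}V), & W&=F^{-1}(U^{1/n}V^{1/(n-1)}),\\
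R&=\frac{Y(1-X)}{X(1-Y)}, & S&=\frac{W(1-X)}{X(1-W)}.
\end{align*}
Then $\Prob(C)\geq\Prob(B)$, and
\[
\left(\E{\frac1{1+R^k}}\right)^{n-1}\leq\Prob(B)\leq\E{\frac1{1+S^k}}.
\]
\end{prop}
\begin{proof}
By \eqref{eq:means}, the means of arms $0$ and $1$ are distributed as
$(X,Y)$. Those of arms $0$ and $*$ are distributed as $(X,W)$, because
$\max_iV_i$ has the law of $V^{1/(n-1)}$. Lemma~\ref{lem:game} therefore
identifies the two expectations as $\Prob(B_1)$ and $\Prob(B^*)$. Now use
Lemma~\ref{lem:cond} and $B\subset C\cap B^*$.
\end{proof}

\begin{remark}[Number of observations]
The statement in \cite{arz} also offers the approximation $\E{N}\approx A$
for the total number $N$ of observations, where for continuous $F$
\begin{multline*}
A=(n-1)\,\E{\frac{k(1-R^k)}{(1+R^k)(X-Y)}}\\
+\E{\frac{k(1-S^k)}{(1+S^k)(X-W)}}.
\end{multline*}
Its exact content also follows from Lemma~\ref{lem:game}. The expected final
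lead in a game is $k(1-r^k)/(1+r^k)$. The length of the game has a geometric
tail, so by Wald's equation its mean is this number divided by $x-y$. Thus
$A=\E{\tau_1+\dots+\tau_{n-1}+\tau_*}$, where $\tau_i$ is the length of the
game between arms $0$ and $i$. Replacing $N$ by this sum is a heuristic, for
which no error bound is claimed either in \cite{arz} or here.
\end{remark}

\subsection{An Upper Bound for the Accuracy}\label{sec:upper}
When choosing $k$, the authors of \cite{arz} treat the interval in
Proposition~\ref{prop:vt} as an interval for $\Prob(C)$, on the intuitive
ground that $\Prob(C)\approx\Prob(B)$. One more exchange shows that the
interval always contains $\Prob(C)$.

Fix all the means and an opponent of arm $0$. Let $D_t$ be the lead of arm
$0$ over it after $t$ rounds, and let $\tau$ be the length of their game.
Exchanging the two records multiplies the likelihood of the first $t$ rounds
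by $\rho^{D_t}$, where here $\rho=r\leq1$, and it leaves $\tau$ unchanged.
Let $H$ be an event determined by the first $\tau$ rounds of all the records,
and let $H'$ be its image under the exchange. Changing variables on each set
$\{\tau=t\}$ and summing over $t$ gives
\begin{equation}\label{eq:swap}
\Prob(H')=\E{\rho^{D_\tau}I\{H\}},
\end{equation}
where $I\{H\}$ is the indicator of $H$.

\begin{prop}\label{prop:upper}
$\Prob(C)\leq\Prob(B^*)$.
\end{prop}
\begin{proof}
Fix the means and take arm $*$ as the opponent. Let $G$ be the event that VT
removes arm $*$ in a round that arm $0$ survives, so that $C\subset G$. At
least one of the two arms is removed by round $\tau$, so $G$ is determined by
the first $\tau$ rounds.

Let $H=G\setminus B^*$. The exchange reverses the result of the game. Since
VT ignores labels, it also reverses which of the two arms is removed first.
Hence $H'\subset B^*\setminus G$. On $H$ we have $D_\tau<0$, so
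$\rho^{D_\tau}\geq1$, and \eqref{eq:swap} gives
\[
\Prob(G\setminus B^*)\leq\Prob(H')\leq\Prob(B^*\setminus G).
\]
Adding $\Prob(G\cap B^*)$ yields $\Prob(G)\leq\Prob(B^*)$. Now average over
the means.
\end{proof}

\begin{remark}[Other scores]\label{rem:other}
Lemma~\ref{lem:cond}, the inclusion $B\subset C$ and
Proposition~\ref{prop:upper} do not require the scores to be Bernoulli sums.
Their proofs use only that the games end and that the exchange multiplies the
likelihood by $\rho^{D_t}$ with $\rho\leq1$. In that generality,
\begin{equation}\label{eq:chain}
\Prob(B_1)^{n-1}\leq\Prob(B)\leq\Prob(C)\leq\Prob(B^*).
\end{equation}
Moreover, let $w$ be the probability, for fixed means, that arm $0$ wins a
given game, and let $L$ be the event that it loses. Taking $H=L$ in
\eqref{eq:swap} gives
\begin{equation}\label{eq:odds}
\frac{w}{1-w}=\E{\rho^{D_\tau}\mid L}.
\end{equation}
\end{remark}

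\section{Play the Winner Rule, Bernoulli Case}\label{sec:pw}
In a round of the PW rule of \cite{arz}, every remaining arm is sampled up to
its next failure, after which the arms that trail by $k$ or more are removed.
The last round is cut short if only one arm has yet to fail and it already
leads all the others by $k$. That lead could only grow, so the shortcut does
not affect the choice. As far as the choice is concerned, PW is therefore VT
in which an arm with mean $x$ adds $j$ to its score in a round with
probability $(1-x)x^j$, $j\geq0$. We define the games accordingly, ending
each at the first round with $|D_t|\geq k$.

\begin{corr}
Let $X,Y,W$ be as in Proposition~\ref{prop:vt}, and let
\[
w(x,y)=\frac1{1+\kappa},\qquad
\kappa=\Big(\frac yx\Big)^k\,\frac{1-x}{1-y}.
\]
Then PW satisfies
\[
(\E{w(X,Y)})^{n-1}\leq\Prob(B)\leq\Prob(C)\leq\E{w(X,W)}.
\]
\end{corr}
\begin{proof}
Let arm $0$ and its opponent have means $x\geq y$. Their game ends, since
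each round has a fixed positive chance of moving the lead by at least $2k$.
The exchange factor is $\rho=y/x$. Given that arm $0$ loses in round $t$, and
given all score increments up to that round except the opponent's last, lack
of memory shows that $-D_\tau=k+j$ with probability $(1-y)y^j$. By
\eqref{eq:odds}, the odds of winning are
\[
\sum_{j\geq0}(x/y)^{k+j}(1-y)y^j=1/\kappa.
\]
So the game is won with probability $w(x,y)$, and \eqref{eq:chain} applies.
\end{proof}

This contains the accuracy statements of
\cite[Lemma~3 and Corollary~1]{arz}, where $w$ appears in the unreduced form
$(1-\kappa^{-1})/(\kappa-\kappa^{-1})$.

\section{The Normal Case}\label{sec:normal}
Now let the observations be Normal with known variance $\sigma^2$, and let $F$
be any continuous prior. In \cite{arz}, $F$ is the standard Normal
distribution function $\Phi$. The score of an arm is the sum of its
observations. An arm is removed, or loses a game, when it trails by more than
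a given $c>0$.

\subsection{Preliminaries}
To use \eqref{eq:odds} we need one estimate on the amount by which the last
step passes the boundary.

\begin{lemma}\label{lem:over}
Let $\delta>0$ and $d\geq0$, and let $\xi$ be Normal with mean $-\delta$ and
variance $1$. Then
\[
1\leq\E{e^{2\delta(\xi-d)}\mid\xi>d}\leq\frac{\Phi(\delta)}{\Phi(-\delta)}.
\]
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, put
\[
M(u)=\int_0^\infty e^{uz-z^2/2}\,dz=\sqrt{2\pi}\,e^{u^2/2}\,\Phi(u).
\]
Given $\xi>d$, the density of $\xi-d$ is proportional to
$e^{-(\delta+d)z-z^2/2}$ on $z>0$. So the expectation equals
$M(\delta-d)/M(-\delta-d)$. By H\"older's inequality $\log M$ is convex, and
hence this ratio is largest at $d=0$.
\end{proof}

\subsection{Analysis of VT for Normal Arms}
For $\mu>0$, write $\delta=\mu/(\sigma\sqrt2)$ and
\begin{align*}
g&=e^{\mu c/\sigma^2}, & h&=g\,\Phi(\delta)/\Phi(-\delta),\\
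w_-(\mu)&=\frac{g}{1+g}, & w_+(\mu)&=\frac{h}{1+h}.
\end{align*}

\begin{prop}\label{prop:normal}
With $X,Y,W$ defined from $F$ as in Proposition~\ref{prop:vt},
\begin{align*}
(\E{w_-(X-Y)})^{n-1}&\leq\Prob(B)\leq\Prob(C)\\
&\leq\E{w_+(X-W)}.
\end{align*}
\end{prop}
\begin{proof}
Let the mean of arm $0$ exceed that of its opponent by $\mu$. Their game
ends, since each round has a fixed positive chance of moving the lead by more
than $2c$. The exchange factor is $\rho=e^{-\mu/\sigma^2}$. Condition on the
first $t-1$ rounds of a game that has not yet ended, and set
\[
\xi=\frac{D_{t-1}-D_t}{\sigma\sqrt2},\qquad
d=\frac{c+D_{t-1}}{\sigma\sqrt2}\geq0.
\]
Then $\xi$ is as in Lemma~\ref{lem:over}. Arm $0$ loses in round $t$ exactly
when $\xi>d$, and $\rho^{D_t}=g\,e^{2\delta(\xi-d)}$. Averaging the lemma
over $t$ and over the earlier rounds, we get $g\leq w/(1-w)\leq h$ from
\eqref{eq:odds}. Thus $w_-(\mu)\leq w\leq w_+(\mu)$, and \eqref{eq:chain}
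applies.
\end{proof}

\begin{remark}
In \cite[Proposition~4]{arz}, the bounds on $\Prob(B)$ have the same form,
with $w_-$ and $w_+$ replaced by
\[
LB=\frac{g-1}{g-1/h}\quad\text{and}\quad UB=\frac{h-1}{h-1/g}.
\]
Since $1<g<h$,
\[
LB<\frac{g-1}{g-1/g}=w_-,\qquad UB>\frac{h-1}{h-1/h}=w_+.
\]
So Proposition~\ref{prop:normal} implies that result and improves both of its
bounds.
\end{remark}

\section{Conclusion}
The confidence guarantee for VT rests on two symmetries. The opponents of the
best arm are independent and identically distributed once that arm is given,
which reduces $n-1$ games to one. Exchanging two records turns wins into
losses, which evaluates that one game. The same reasoning applies to PW and
to Normal arms, and in all three cases the resulting interval contains the
probability of a correct choice.

\begin{thebibliography}{12}

\bibitem{bks}
R.~E. Bechhofer, J.~Kiefer, and M.~Sobel, \emph{Sequential Identification and
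Ranking Procedures}. University of Chicago Press, 1968.

\bibitem{lr}
B.~Levin and H.~Robbins, ``Selecting the highest probability in binomial or
multinomial trials,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~78,
pp.~4663--4666, 1981.

\bibitem{ll}
C.-S. Leu and B.~Levin, ``On the probability of correct selection in the
Levin--Robbins sequential elimination procedure,'' \emph{Statistica Sinica},
vol.~9, pp.~879--891, 1999.

\bibitem{arz}
M.~Azizi, S.~M. Ross, and Z.~Zhang, ``Guaranteed fixed-confidence best arm
identification in multi-armed bandits: Simple sequential elimination
algorithms,'' arXiv:2106.06848, 2021.

\bibitem{ds}
C.~W. Dunnett and M.~Sobel, ``Approximations to the probability integral and
certain percentage points of a multivariate analogue of Student's
$t$-distribution,'' \emph{Biometrika}, vol.~42, pp.~258--260, 1955.

\bibitem{tong}
Y.~L. Tong, \emph{Probability Inequalities in Multivariate Distributions}.
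Academic Press, 1980.

\bibitem{kn}
S.-H. Kim and B.~L. Nelson, ``A fully sequential procedure for
indifference-zone selection in simulation,'' \emph{ACM Trans. Model. Comput.
Simul.}, vol.~11, pp.~251--273, 2001.

\bibitem{wald}
A.~Wald, \emph{Sequential Analysis}. Wiley, 1947.

\bibitem{gir}
M.~A. Girshick, ``Contributions to the theory of sequential analysis. I,''
\emph{Ann. Math. Statist.}, vol.~17, pp.~123--143, 1946.

\bibitem{sam}
S.~M. Samuels, ``The classical ruin problem with equal initial fortunes,''
\emph{Math. Mag.}, vol.~48, pp.~286--288, 1975.

\bibitem{jky}
K.~Jang, J.~Komiyama, and K.~Yamazaki, ``Fixed confidence best arm
identification in the Bayesian setting,'' in \emph{Advances in Neural
Information Processing Systems}, 2024.

\bibitem{rp}
A.~Russo and A.~Pacchiano, ``The shape of sample complexity in Bayesian
best-arm identification,'' arXiv:2612.24843, 2026.

\end{thebibliography}
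\end{document}
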